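# On mesh independence and a multilevel Newton-type method for the p-Laplacian with positive load

Claude

*Autonomous unpublished manuscript*

*Summary.* We ask whether the piecewise linear finite element equations for the Dirichlet problem $-\Delta_pu=f$ can be solved at a mesh independent rate, although the linearized operator degenerates at the critical points of $u$. A multilevel Newton-type method is given whose coefficient is regularized locally by its own residual. The meshes arise by uniform or local dyadic refinement. If $|\nabla u|^{p-2}$ extends to a Muckenhoupt $A_2$ weight, then from any initial vector each step reduces the energy error by a mesh independent factor, until this error is at most twice the discretization error. The $A_2$ condition is then proved, for zero boundary values, in two cases: on every planar Lipschitz polygon if $p>2$ and $f$ is Lipschitz and strictly positive, and on every convex polyhedron in any dimension if $p>3/2$ and $f$ is a positive constant. In these cases, if the discretization error on uniformly refined meshes is $O(h^\beta)$, nested iteration attains that order in $O(N)$ operations, where $N$ is the number of elements.

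*Keywords:* p-Laplacian, Newton-type methods, mesh-independent convergence, multilevel methods, Muckenhoupt weights

*AMS classification:* 65H10, 65N55, 35J92

## 1. Introduction

Whether the number of iterations for a discretized nonlinear elliptic problem stays bounded under mesh refinement is an old question, see [1]. Axelsson [3] gave two principles of this kind, one for the correction of a coarse mesh solution and one for an inexact Newton method with line or plane search. His examples include the $p$-Laplacian,

$$-\Delta_pu:=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

but for this example the hypotheses of [3] are not verified uniformly in the mesh. The linearized operator has a coefficient comparable to $|\nabla u|^{p-2}$, which for $p\ne2$ is zero or infinite at every extremum of $u$. The recent mesh independent results in [7, 17] need uniform ellipticity and exclude (1.1).

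For (1.1), mesh independent convergence of preconditioned descent methods has been observed in computations [19]. The proved results are weaker.

- The rates for subspace correction methods in [25] are algebraic. So are those for relaxed Kačanov iterations [4, 14] when the relaxation is driven to zero.
- The linear rate for Schwarz methods in [20] involves the constant of a weighted Poincaré inequality, which has to be controlled separately.
- The quadratic convergence in [12] is local and concerns a fixed discretized problem.
- Barrier methods need $O(\sqrt N\log N)$ Newton steps [22], or nearly linear work under additional regularity hypotheses [23]. For the related problems on graphs there is a randomized algorithm of cost $N^{1+o(1)}$ [8].

We know of no earlier proof of a mesh independent linear rate, or of an $O(N)$ operation count, under assumptions on the data alone.

The first part of this paper (Sections 2 and 3) reduces the question to one property of the exact solution:

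**(A)** *There is a weight $w\in A_2(\mathbf R^d)$ with $w=|\nabla u|^{p-2}$ almost everywhere in $\Omega$.*

Here $w\in A_2$ means that $[w]=\sup_B(\operatorname{av}_Bw)(\operatorname{av}_Bw^{-1})<\infty$, where $B$ ranges over balls and $\operatorname{av}$ denotes the mean value. Under (A), for any $1<p<\infty$ and on dyadically refined meshes, our method converges globally at a mesh independent linear rate down to the discretization error. Nothing is assumed about the discrete solutions or the iterates.

The second part (Section 4) proves (A) on planar Lipschitz polygons for $p>2$ and strictly positive Lipschitz $f$, and on convex domains for $p>3/2$ and constant $f>0$. No assumption is made on the critical set, and re-entrant corners are allowed in the plane. Theorem 4.5 combines the two parts.

## 2. A multilevel splitting in the quasi-norm

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Let $f\in L^\infty(\Omega)$, $1<p<\infty$, $p'=p/(p-1)$ and $\bar p=\min(2,p)$. The solution $u$ minimizes

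$$J(v)=\frac1p\int_\Omega|\nabla v|^p-\int_\Omega fv$$

over $W_0^{1,p}(\Omega)$, and we measure errors by $E(v)=J(v)-J(u)$. Functions on $\Omega$ are extended by zero.

We write $X\simeq Y$ for $cY\le X\le CY$. In Sections 2 and 3, unless otherwise stated, constants depend only on $p$, $\Omega$, $[w]$ and the shape constants of the meshes below.

Put $\varphi(s,t)=(s+t)^{p-2}t^2$ for $s,t\ge0$, with $\varphi(0,0)=0$. For a function $G$ with values in a Euclidean space let

$$\Phi_v(G)=\int_\Omega\varphi(|\nabla v|,|G|).$$

This is the square of the quasi-norm of Barrett and Liu. It is known [5, 15] that

$$J(v+z)-J(v)-\langle J'(v),z\rangle\simeq\Phi_v(\nabla z),\qquad v,z\in W_0^{1,p}(\Omega). \tag{2.1}$$

In particular $E(v)\simeq\Phi_u(\nabla(v-u))$.

**Lemma 2.1.** *For $0<\tau\le1$ and $\theta>0$,*

$$\varphi(s,\tau t)\le\tau^{\bar p}\varphi(s,t),\qquad \varphi(s,t+t')\le C\big(\varphi(s,t)+\varphi(s,t')\big), \tag{2.2}$$

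$$(s+t)^{p-2}t\,t'\le C_\theta\,\varphi(s,t)+\theta\,\varphi(s,t'), \tag{2.3}$$

$$\Phi_v(G)+E(v)\simeq\Phi_u(G)+E(v). \tag{2.4}$$

Proof. The first inequality in (2.2) follows from $\tau(s+t)\le s+\tau t\le s+t$. It shows that $\varphi$ increases in $t$. The second then follows from $\varphi(s,2t)\le C\varphi(s,t)$.

Let $K\ge1$. The left side of (2.3) is at most $K\varphi(s,t)$ if $t'\le Kt$. By (2.2) it is at most $K^{1-\bar p}\varphi(s,t')$ otherwise.

Finally, let $e=|\nabla(v-u)|$. Then $\varphi(|\nabla v|,t)\simeq\varphi(|\nabla u|,t)$ for $t\ge e$. Using this with $t=e$ and with $t=\max(e,|G|)$ gives (2.4). □

**The meshes.** Let $\mathcal T_0,\mathcal T_1,\dots$ be conforming simplicial meshes of $\Omega$, each obtained from the previous one by dividing every simplex into $2^d$ simplices. With $h_j=2^{-j}$, assume that each simplex of $\mathcal T_j$ has diameter at most $Ch_j$ and contains a ball of radius $ch_j$. Let $V_j$ be the space of continuous piecewise linear functions on $\mathcal T_j$ which vanish on $\partial\Omega$.

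To allow local refinement, take any closed sets

$$\overline\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_L,\qquad \Omega_{L+1}=\emptyset,$$

where $\Omega_j$ is a union of simplices of $\mathcal T_{j-1}$ for $j\ge1$. Let $\phi_i$, $i\in I_j$, be the nodal basis functions of $V_j$ with support in $\Omega_j$. Let $I$ be the disjoint union of the $I_j$, and put

$$V_h=\operatorname{span}\{\phi_i: i\in I\}.$$

For $i\in I_j$ we write $\ell_i=h_j$, $\omega_i=\operatorname{supp}\phi_i$, and $\chi_i$ for the indicator function of $\omega_i$.

The simplices $T\in\mathcal T_j$ with $T\subset\Omega_j$ form a forest under inclusion. Its leaves are the elements of the mesh, and $N$ denotes their number. The minimizer of $J$ in $V_h$ is denoted by $u_h$. If all $\Omega_j$, $j\le L$, equal $\overline\Omega$, then $V_h=V_L$.

For $G=(G_i)\colon\Omega\to\mathbf R^I$ define

$$\Sigma G=\sum_{i\in I}\ell_i\,(\operatorname{av}_{\omega_i}G_i)\,\phi_i\in V_h .$$

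We use four standard facts on weights $\varrho\in A_2$, see [18, 27]. Their constants depend on $\varrho$ only through $[\varrho]$, and $\|\cdot\|_\varrho$ is the norm of $L^2(\varrho)$.

(i) The Hardy–Littlewood maximal operator $M$ is bounded on $L^2(\varrho)$.

(ii) There is $\delta\in(0,1]$ such that $\varrho(X)\le C(|X|/|Q|)^{2\delta}\varrho(Q)$ for measurable subsets $X$ of a cube $Q$.

(iii) Fix a real radial $\psi\in C_0^\infty(B_1)$ with mean zero and $\int_0^\infty|\hat\psi(t\xi)|^2dt/t=1$ for $\xi\neq0$. With $\psi_t=t^{-d}\psi(\cdot/t)$,
$$\|F\|_\varrho^2\simeq\int_0^\infty\|\psi_t*F\|_\varrho^2\,\frac{dt}t .$$

(iv) An operator bounded on every $L^2(\varrho)$, $\varrho\in A_2$, with a bound depending only on $[\varrho]$, is bounded on $L^p$, with a bound depending only on $p$, $d$ and those bounds.

**Theorem 2.2.** *Assume (A). There is a linear map $D$ from $V_h$ to functions $\Omega\to\mathbf R^I$ such that $\Sigma Dv=v$ and*

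$$\Phi_u(\nabla\Sigma G)\le C\,\Phi_u(G),\qquad \Phi_u(Dv)\le C\,\Phi_u(\nabla v). \tag{2.5}$$

*The constant does not depend on $L$ or on the sets $\Omega_j$.*

Proof. In the first two steps $\varrho$ is an arbitrary $A_2$ weight. Put $k_j(t)=\min(t/h_j,h_j/t)$. For each $\delta>0$, both $\sum_jk_j(t)^\delta$ and $\int_0^\infty k_j(t)^\delta dt/t$ are uniformly bounded.

*Step 1: the operator $\Sigma$.* Write $\Sigma G=\sum_jv_j$, where $v_j$ collects the terms with $i\in I_j$. Let $g_j=(\sum_{i\in I_j}G_i^2)^{1/2}$. The supports on one level have bounded overlap, so

$$h_j^{-1}|v_j(y)|+|\nabla v_j(y)|\le C\,Mg_j(x)\quad\text{for }|x-y|\le(1+\sqrt d)h_j .$$

For $t\ge h_j$, integration by parts gives $|\psi_t*\nabla v_j|\le C(h_j/t)MMg_j$.

For $t<h_j$, divide $\mathbf R^d$ into cubes $Q$ of side $h_j$. On $Q$ the function $\psi_t*\nabla v_j$ is bounded by $C\inf_QMg_j$. Since $\nabla v_j$ is piecewise constant, this function vanishes at distance greater than $t$ from the faces of $\mathcal T_j$. Its support in $Q$ therefore has relative measure at most $Ct/h_j$.

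By (i) and (ii) we obtain, in both cases,

$$\|\psi_t*\nabla v_j\|_\varrho\le Ck_j(t)^\delta\|g_j\|_\varrho .$$

Now (iii) and the Cauchy–Schwarz inequality give

$$\|\nabla\Sigma G\|_\varrho^2\le C\sum_j\|g_j\|_\varrho^2=C\|G\|_\varrho^2. \tag{2.6}$$

*Step 2: the operator $D$.* For each $j$ and each vertex $y$ of $\mathcal T_j$, choose a ball of radius $ch_j$ within distance $Ch_j$ of $y$, as follows.

- If $y\in\partial\Omega$, the ball lies outside $\Omega$.
- Otherwise it lies in a simplex of $\mathcal T_j$ with vertex $y$. Whenever possible, this simplex is chosen not to be contained in $\Omega_{j+1}$.

Let $\Pi_jv$ be the piecewise linear function on $\mathcal T_j$ whose value at $y$ is that of the best affine $L^2$ approximation of $v$ on this ball. Then $\Pi_j$ reproduces affine functions.

Let $v\in V_h$. Then $\Pi_jv\in V_j$. On each simplex of $\mathcal T_j$ not contained in $\Omega_{j+1}$ the function $v$ is affine, so $\Pi_jv=v$ outside $\Omega_{j+1}$. In particular $\Pi_Lv=v$. With $\Pi_{-1}=0$, the function $(\Pi_j-\Pi_{j-1})v\in V_j$ vanishes outside $\Omega_j$, and hence equals $\sum_{i\in I_j}c_i\phi_i$ for some $c_i$. Put $(Dv)_i=\ell_i^{-1}c_i\chi_i$. Then $\Sigma Dv=v$.

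On level $0$, the Poincaré inequality gives $|c_i|\le C\|\nabla v\|_{L^1}\le CM(\nabla v)(x)$ for $x\in\Omega$. On level $j\ge1$, the operator $\Pi_j-\Pi_{j-1}$ annihilates affine functions, so

$$\Big(\sum_{i\in I_j}(Dv)_i(x)^2\Big)^{1/2}\le C\,b_jv(x),\qquad b_jv(x):=h_j^{-1}\inf_{l\text{ affine}}\operatorname{av}_{B(x,Ch_j)}|v-l| .$$

We use Calderón's formula $v=\int_0^\infty v^t\,dt/t$, where $v^t=\psi_t*\psi_t*v$. Since $\psi$ is the divergence of a smooth compactly supported field,

$$t^{-1}|v^t|+t|\nabla^2v^t|\le C\,M(\psi_t*\nabla v).$$

Taking $l=0$ for $t\le h_j$, and using the second order Poincaré inequality for $t>h_j$, we get $b_jv^t\le Ck_j(t)MM(\psi_t*\nabla v)$. As $b_j$ is a seminorm at each point, it follows that $|Dv|\le C\mathcal H(\nabla v)$, where

$$\mathcal HF=MF+\Big(\sum_{j\ge1}\Big(\int_0^\infty k_j(t)\,MM(\psi_t*F)\,\frac{dt}t\Big)^2\Big)^{1/2}.$$

The operator $\mathcal H$ is sublinear and is defined for all fields $F$. By the Cauchy–Schwarz inequality, (i) and (iii),

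$$\|\mathcal HF\|_\varrho\le C\|F\|_\varrho. \tag{2.7}$$

*Step 3: the quasi-norm.* Let $\mathcal O$ be either $G\mapsto|\nabla\Sigma G|$ or $\mathcal H$. By (2.6), (2.7), (A) and (iv), $\mathcal O$ is bounded on both $L^2(w)$ and $L^p$.

If $p\ge2$, then $\varphi(|\nabla u|,t)\simeq wt^2+t^p$, and so $\Phi_u(\mathcal OF)\le C\Phi_u(F)$.

If $p<2$, then $\varphi(|\nabla u|,t)\simeq\min(wt^2,t^p)$. Write $F=F_1+F_2$, where $F_1$ is the restriction of $F$ to $\{|F|\le|\nabla u|\}$. By (2.2),

$$\Phi_u(\mathcal OF)\le C\big(\|\mathcal OF_1\|_w^2+\|\mathcal OF_2\|_{L^p}^p\big)\le C\big(\|F_1\|_w^2+\|F_2\|_{L^p}^p\big)\le C\Phi_u(F).$$

This proves (2.5). □

## 3. A globally convergent multilevel Newton-type method

The Newton equation at $v$ has a coefficient comparable to $|\nabla v|^{p-2}$. This coefficient is unreliable where the error in the flux exceeds the flux $|\nabla v|^{p-1}$ itself. We therefore add to the flux a local measure $S$ of the residual, collected from all levels. The inverse of the resulting operator is replaced by a multilevel diagonal scaling, which acts as a variable preconditioner in the sense of [3].

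**The method.** Given $v^0\in V_h$ and a tolerance $\varepsilon\ge0$, do the following for $k=0,1,\dots$, with $v=v^k$.

(a) Compute the residuals and their square function,

$$r_i=\int_\Omega f\phi_i-\int_\Omega|\nabla v|^{p-2}\nabla v\cdot\nabla\phi_i,\qquad S=\Big(\sum_{i\in I}\Big(\frac{\ell_ir_i}{|\omega_i|}\Big)^2\chi_i\Big)^{1/2}.$$

(b) Put $a=(|\nabla v|^{p-1}+S)^{(p-2)/(p-1)}$ where $S>0$, and $a=1$ elsewhere. Let

$$z=\sum_{i\in I}\frac{\ell_i^2}{|\omega_i|}\,\big(\operatorname{av}_{\omega_i}a^{-1}\big)\,r_i\,\phi_i,\qquad \eta=\int_\Omega \frac{S^2}{a}.$$

(c) Stop if $\eta\le\varepsilon$. Otherwise put $v^{k+1}=v+\tau_kz$, where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with

$$J(v+\tau z)\le J(v)-\tfrac12\tau\eta. \tag{3.1}$$

We count arithmetic operations and evaluations of powers, and regard the numbers $\int f\phi_i$ as given. The functions $\nabla v$, $S$, $a$ and $\nabla z$ are constant on each element, and the forest has at most $2N$ simplices. The integrals of the flux and of $a^{-1}$ over these simplices are found by summing from the leaves upwards. The functions $S^2$ and $\nabla z$ are found by summing downwards. Hence (a), (b) and each trial of (3.1) cost $O(N)$ operations.

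**Lemma 3.1.** *Assume (A). For every $v\in V_h$ and $0<\tau\le1$,*

$$E(v+\tau z)\le E(v)-\tau\eta+C\tau^{\bar p}\big(\eta+E(v)\big), \tag{3.2}$$

$$c\,\eta\le E(v)\le\tfrac43E(u_h)+C\eta. \tag{3.3}$$

Proof. Put $R_i=\ell_ir_i|\omega_i|^{-1}\chi_i$. Then $|R|=S$ and, for every $G$,

$$-\langle J'(v),\Sigma G\rangle=\int_\Omega R\cdot G. \tag{3.4}$$

From now on let $G=R/a$. Then $z=\Sigma G$ and $-\langle J'(v),z\rangle=\eta$.

Where $S>0$, let $b=(|\nabla v|^{p-1}+S)^{1/(p-1)}$, so that $a=b^{p-2}$ and $|G|=b\cdot S/b^{p-1}$. Both $|\nabla v|$ and $|G|$ are at most $b$. One of them is at least $cb$, because one of $|\nabla v|^{p-1}$ and $S$ is at least $b^{p-1}/2$. Hence

$$S\simeq(|\nabla v|+|G|)^{p-2}|G|,\qquad \eta\simeq\Phi_v(G). \tag{3.5}$$

By (2.4), (2.5), again (2.4), and (3.5),

$$\Phi_v(\nabla z)\le C\big(\Phi_u(\nabla z)+E(v)\big)\le C\big(\Phi_u(G)+E(v)\big)\le C\big(\eta+E(v)\big).$$

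With (2.1) and (2.2) this gives (3.2). Since $E(v+\tau z)\ge0$ and $\bar p>1$, a fixed small $\tau$ in (3.2) gives the first inequality of (3.3).

For the second, let $e=u_h-v$. Since $E(u_h)\le E(v)$, (2.1) and (2.2) give $\Phi_u(\nabla e)\le CE(v)$. Then $\Phi_v(De)\le CE(v)$ by (2.5) and (2.4). Using the convexity of $J$, (3.4), (3.5) and (2.3), we find

$$E(v)-E(u_h)\le-\langle J'(v),e\rangle=\int_\Omega R\cdot De\le C_\theta\,\eta+C\theta E(v).$$

Choose $\theta$ so that $C\theta=\frac14$. □

**Theorem 3.2.** *Assume (A), and let $v^0\in V_h$ be arbitrary.*

(a) *There are $q<1$ and $\tau_*>0$, independent of the mesh and of $v^0$, such that every step with $E(v^k)\ge2E(u_h)$ satisfies*

$$\tau_k\ge\tau_*,\qquad E(v^{k+1})\le q\,E(v^k).$$

(b) *Let $\varepsilon>0$ and $E(u_h)\le K\varepsilon$. Then the method stops after at most $C(1+\log^+(E(v^0)/\varepsilon))$ steps, each of cost at most $CN$. The result satisfies $E(v)\le C\varepsilon$. Here $C$ also depends on $K$.*

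Proof. Suppose that $E(v^k)\le K'\eta$. By (3.2), the test (3.1) holds for all $\tau$ below a positive bound depending on $K'$. Thus $\tau_k\ge\tau_*(K')$, and

$$E(v^{k+1})\le\big(1-\tau_*/(2K')\big)E(v^k).$$

In case (a), (3.3) gives $E(v^k)\le3C\eta$. In case (b) we have $\eta>\varepsilon$ as long as the method runs, so (3.3) gives $E(v^k)\le(\frac43K+C)\eta$.

In case (b) the error therefore decreases geometrically, with boundedly many trials of (3.1) per step. Since $\eta\le CE(v^k)$, the method stops within the stated number of steps. The final bound is again (3.3). □

**Theorem 3.3.** *Assume (A), and suppose that $\min_{V_j}E\le Kh_j^\beta$ for some $\beta>0$ and all $j$. Apply the method to $V_0,\dots,V_L$ in turn, with $\varepsilon=h_j^\beta$ on $V_j$. Start from zero on $V_0$, and from the previous result on each later level. Then the number of steps per level is bounded independently of the level. The final result satisfies $E(v)\le Ch_L^\beta$, and the total cost is $O(N)$. The constants also depend on $K$, $\beta$ and $E(0)$.*

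Proof. By Theorem 3.2(b), the initial error on level $j\ge1$ is at most $Ch_{j-1}^\beta=2^\beta Ch_j^\beta$. The same theorem then bounds the number of steps on that level. The numbers of elements on the levels sum to at most $2N$. □

Remark. The constants in these theorems are not needed to run the method. The value $\beta=2$ is available when $|\nabla u|^{(p-2)/2}\nabla u\in W^{1,2}(\Omega)$, see [16].

The error and step bounds remain true if $v^{k+1}$ is replaced by any element of $V_h$ with smaller energy. One may therefore search, as in [3], over a plane spanned by $z$ and a second direction, such as the previous step or a Newton direction.

## 4. The Muckenhoupt condition for positive loads

In this section constants may depend on $p$, $\Omega$ and $f$. Let $\sigma=|\nabla u|^{p-1}$. Then $|\nabla u|^{p-2}=\sigma^{(p-2)/(p-1)}$, and this exponent lies in $(-1,1)$ exactly when $p>3/2$. Fix $\gamma$ with $|p-2|/(p-1)<\gamma<1$, and put

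$$P(B)=\frac1{|B|^2}\int_{B\cap\Omega}\sigma^\gamma\int_{B\cap\Omega}\sigma^{-\gamma}.$$

By Wolff's extension theorem [18, Chapter IV.5], a weight $w$ on $\Omega$ extends to an $A_2$ weight on $\mathbf R^d$ if, for some $s>1$,

$$\sup_B|B|^{-2}\int_{B\cap\Omega}w^{s}\int_{B\cap\Omega}w^{-s}<\infty.$$

So (A) follows from $\sup_BP(B)<\infty$.

This is a local question. Suppose that each point of $\overline\Omega$ has a neighbourhood in which $\sigma^{-\gamma}$ is integrable and $P$ is bounded. Then compactness gives a bound for all small balls, and the integrability of $\sigma^{\pm\gamma}$ on $\Omega$ gives one for the other balls.

We use the interior $C^{1,\alpha}$ estimates for (1.1) and for its usual regularization [13]. If $f\ge c>0$, comparison with the radial solution on a ball $B(y,\rho)\subset\Omega$ gives

$$u(x)\ge c\big(\rho^{p'}-|x-y|^{p'}\big)\quad\text{in }B(y,\rho). \tag{4.1}$$

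**Lemma 4.1.** *Let $B\subset\Omega$ be a ball of radius $r$ with*

$$\sup_B\sigma\le K\big(r+\inf_B\sigma\big). \tag{4.2}$$

*If $\inf_B\sigma\le r$, assume also that*

$$|\{x\in B:\sigma(x)<t\}|\le Ktr^{d-1}\quad\text{for all }t>0. \tag{4.3}$$

*Then, with $C=C(K,d,\gamma)$,*

$$\operatorname{av}_B\sigma^{-\gamma}\le C\big(r+\sup_B\sigma\big)^{-\gamma},\qquad P(B)\le C. \tag{4.4}$$

Proof. If $\inf_B\sigma>r$, this follows from (4.2). Otherwise $\sup_B\sigma\le2Kr$, and

$$\int_B\sigma^{-\gamma}\le\gamma\int_0^\infty t^{-\gamma-1}\min(Ktr^{d-1},|B|)\,dt\le Cr^{d-\gamma}.\qquad\square$$

**Lemma 4.2.** *Let $p>2$ and $r\le1$, and let $-\Delta_pu=f$ in $B(y,3r)$. Suppose that in this ball $K^{-1}\le|f|\le K$ and $|\nabla f|\le K$, and that $\nabla u$ is Hölder continuous with exponent $1/(p-1)$ and constant $K$. Then (4.4) holds for $B=B(y,r)$, with $C=C(K,p,d,\gamma)$.*

Proof. Replacing $u$ by $r^{-p'}u(y+r\,\cdot)$ divides $\sigma$ by $r$ and preserves the assumptions. So let $y=0$ and $r=1$. The Hölder condition gives (4.2). It remains to prove (4.3) when $\inf_B\sigma\le1$, in which case $|\nabla u|\le C$ in $B_3$.

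For $\nu>0$ let $u_\nu$ solve

$$-\operatorname{div}(w_\nu\nabla u_\nu)=f\ \text{ in }B_3,\qquad w_\nu=(\nu+|\nabla u_\nu|^2)^{(p-2)/2},$$

with the boundary values of $u$. Then $u_\nu\in C^2(B_3)$, and $u_\nu\to u$ in $C^1(\overline B_2)$ as $\nu\to0$. Each derivative $g=\partial_ku_\nu$ is a weak solution of

$$-\operatorname{div}(\mathcal A\nabla g)=\partial_kf,$$

where $\mathcal A$ is symmetric with eigenvalues between $w_\nu$ and $(p-1)w_\nu$.

Take a cutoff $0\le\zeta\in C_0^\infty(B_2)$ equal to $1$ on $B_1$. Testing with $\zeta^2g$ gives $\int\zeta^2w_\nu|\nabla g|^2\le C$ for small $\nu$, and hence $\int\zeta|\mathcal A\nabla g|\le C$. Testing with $\zeta^2\max(-s,\min(g,s))$ then gives

$$\int_{B_1\cap\{|g|<s\}}w_\nu|\nabla g|^2\le Cs .$$

The equation implies $K^{-1}\le Cw_\nu|\nabla^2u_\nu|$, so that $w_\nu^{-1}\le Cw_\nu|\nabla^2u_\nu|^2$. Summing over $k$, we obtain

$$|B_1\cap\{|\nabla u_\nu|<s\}|\le Cs\,(\nu+s^2)^{(p-2)/2}.$$

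Let $\nu\to0$ and put $t=s^{p-1}$. This proves (4.3). □

For the planar case we use the following three results. Let $\Gamma\subset\mathbf R^2$ be an open sector with vertex $0$ and opening less than $2\pi$, and let $\Gamma_R=\Gamma\cap B_R$.

(R1) [2] If $d=2$, $p>2$ and $-\Delta_pu=f\in L^\infty$ in $B_1$, then
$$\|u\|_{C^{1,1/(p-1)}(B_{1/2})}\le C\big(\|u\|_{L^p(B_1)}+\|f\|_{L^\infty(B_1)}^{1/(p-1)}\big).$$
By odd reflection this also holds up to a straight boundary on which $u=0$.

(R2) [26] There is a positive $p$-harmonic function $U$ in $\Gamma$, homogeneous of some degree $\lambda>0$, with $U\simeq|x|^{\lambda-1}\operatorname{dist}(x,\partial\Gamma)$ and $|\nabla U|\simeq|x|^{\lambda-1}$.

(R3) [21] Let $v$ be positive and $p$-harmonic in $\Gamma_R$ and vanish continuously on $\partial\Gamma\cap B_R$. Then for some $\kappa>0$ we have $v\simeq\kappa U$ and $|\nabla v|\simeq v/\operatorname{dist}(\cdot,\partial\Gamma)$ in $\Gamma_{c_0R}$. The number $c_0\in(0,1)$ and the constants depend only on $p$ and $\Gamma$.

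**Theorem 4.3.** *Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz polygon, let $p>2$, and let $f$ be Lipschitz and positive on $\overline\Omega$. Then (A) holds.*

Proof. Near an interior point we apply (R1) and Lemma 4.2. At a boundary point which is not a vertex, $\nabla u$ is continuous by (R1). It is nonzero there, by (4.1) for a tangent ball. Thus $\sigma\simeq1$ near such a point.

It remains to consider a vertex, which we place at $0$. Near it $\Omega$ coincides with a sector $\Gamma$. All radii below are small. Let $m(r)=\sup_{\Gamma_r}u$. By (4.1), $m(r)\ge cr^{p'}$.

*Step 1: growth.* We show that

$$m(r)\ge c\,(r/R)^{p'}m(R)\quad\text{for }r\le R. \tag{4.5}$$

Let $v_R$ be $p$-harmonic in $\Gamma_R$ with the boundary values of $u$. Then $0<v_R\le u$ and $\|\nabla(u-v_R)\|_{L^p}^p\le C\int_{\Gamma_R}(u-v_R)$. Since $p>2$, Morrey's inequality gives

$$0\le u-v_R\le CR^{p'}. \tag{4.6}$$

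Suppose that $\lambda\le p'$. Applying (R3) to $v_{R/c_0}$, we get

$$m(r)\ge c(\kappa r^\lambda+r^{p'}),\qquad m(R)\le C(\kappa R^\lambda+R^{p'}),$$

and (4.5) follows.

Suppose instead that $\lambda>p'$, and put $\mu=p'/\lambda<1$. The function

$$-\Delta_pU^\mu=\mu^{p-1}(1-\mu)(p-1)\,U^{(\mu-1)(p-1)-1}|\nabla U|^p$$

is homogeneous of degree zero and bounded below by a positive constant. On a fixed arc about $0$ we have $u\le CU\le C'U^\mu$. Comparison with a large multiple of $U^\mu$ gives $m(R)\le CR^{p'}$, and (4.5) follows again.

*Step 2: annuli.* Let $\mathcal R_r=\{r/2\le|x|\le2r\}$ and $s(r)=(m(r)/r)^{p-1}$. We show that, uniformly in $r$,

$$P(B)\le C\ \text{ for }B\subset\mathcal R_r,\qquad \int_{\Gamma\cap\mathcal R_r}\sigma^{-\gamma}\le Cr^2s(r)^{-\gamma}. \tag{4.7}$$

By (4.5), the function $\tilde u=u(r\,\cdot)/m(r)$ is uniformly bounded on $\Gamma_{4/c_0}$. It solves

$$-\Delta_p\tilde u=\vartheta f(r\,\cdot),\qquad \vartheta=r^p/m(r)^{p-1}\le C .$$

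Let $\tilde v$ be the $p$-harmonic function in $\Gamma_{4/c_0}$ with the same boundary values. By (4.6), $0\le\tilde u-\tilde v\le C\vartheta^{1/(p-1)}$. By (R1), both functions are uniformly bounded in $C^{1,1/(p-1)}$ on $\overline\Gamma\cap\{\frac13\le|x|\le3\}$.

Let $\vartheta_0>0$ be small and fixed. If $\vartheta\le\vartheta_0$, then $\sup_{\Gamma_1}\tilde v\simeq1$, so $|\nabla\tilde v|\simeq1$ on $\Gamma\cap\mathcal R_1$ by (R2) and (R3). Interpolation between $C^0$ and $C^{1,1/(p-1)}$ shows that $\nabla(\tilde u-\tilde v)$ is small there. Hence $|\nabla\tilde u|\simeq1$, which gives (4.7).

If $\vartheta>\vartheta_0$, the right side of the equation lies between fixed positive constants and is uniformly Lipschitz. By (4.1) and the Hölder bound, $|\nabla\tilde u|\simeq1$ in strips of fixed width along the two sides in $\mathcal R_1$. In the rest of $\Gamma\cap\mathcal R_1$, Lemma 4.2 applies with uniform constants to all balls below a fixed radius. A covering by a fixed number of balls gives the integral bound in (4.7). That bound, with the bound on $\nabla\tilde u$, also controls $P$ on the larger balls.

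*Step 3: all balls.* Let $B=B(y,\rho)$ be near the vertex. If $|y|\ge2\rho$, then $B\subset\mathcal R_{|y|}$ and (4.7) applies.

Otherwise $B\subset B_R$ with $R=3\rho$. Test (1.1) with $\zeta^pu$, where $\zeta$ is a cutoff between $B_R$ and $B_{2R}$. Using (4.5) and $m(R)\ge cR^{p'}$, we obtain $\int_{\Gamma_R}|\nabla u|^p\le CR^2(m(R)/R)^p$. By Hölder's inequality,

$$\int_{\Gamma_R}\sigma^\gamma\le CR^2s(R)^\gamma .$$

By (4.5) we have $s(2^{-j}R)\ge c\,2^{-j}s(R)$. Summing (4.7) therefore gives

$$\int_{\Gamma_R}\sigma^{-\gamma}\le CR^2s(R)^{-\gamma}\sum_{j\ge0}2^{-j(2-\gamma)} .$$

Hence $P(B)\le C$. □

In higher dimensions, concavity takes the place of (R1).

**Theorem 4.4.** *Let $\Omega\subset\mathbf R^d$ be bounded and convex, let $p>3/2$, and let $f$ be a positive constant. Then (A) holds.*

Proof. By scaling, let $f=1$. Sakaguchi [24] proved that $v=u^{1/p'}$ is concave if $\Omega$ is smooth and convex. The same follows for any bounded convex $\Omega$ by exhaustion. We have

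$$\sigma=(p')^{p-1}v\,|\nabla v|^{p-1},\qquad -v\,\Delta_pv=(p')^{1-p}+|\nabla v|^p. \tag{4.8}$$

*Step 1: the interior.* We work in a compact convex subset of $\Omega$, where $v\simeq1$ and $\nabla v$ is continuous. Where $\nabla v\ne0$ the function $v$ is smooth. Since $\nabla^2v$ is negative semidefinite, (4.8) gives

$$|\nabla v|^{p-2}|\nabla^2v|\simeq|\nabla v|^{p-2}|\Delta v|\simeq-\Delta_pv\simeq1$$

there. Thus $|\nabla v|^{p-1}$ has a bounded gradient wherever it is positive, so it is Lipschitz. This proves (4.2).

The set $\{\nabla v=0\}$ is convex. It has no interior because $f\ne0$, so it is a null set. Further, $\partial_kv$ is monotone on each line parallel to the $k$th axis. Hence, for a ball $B$ of radius $r$,

$$|B\cap\{s/2\le|\nabla v|<s\}|\le Cs^{p-2}\sum_k\int_{B\cap\{0<|\nabla v|<s\}}|\partial_k^2v|\le Cs^{p-1}r^{d-1}.$$

Summing over $s,s/2,s/4,\dots$ gives (4.3), and Lemma 4.1 applies.

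*Step 2: the boundary.* Let $x_0\in\partial\Omega$, $m(r)=\sup_{\Omega\cap B(x_0,r)}u$ and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. All radii are small, and the constants do not depend on $x_0$. By (4.1), $m(r)\ge cr^{p'}$. The concavity of $v$ gives (4.5) with $c=1$.

Let $x\in\Omega\cap B(x_0,R)$. Take the exterior ball $B(y,R)$ which touches $\Omega$ at a boundary point nearest to $x$. On $\Omega\cap B(y,2R)$ we compare $u$ with

$$C\,m(R)\big(1-(R/|\cdot-y|)^n\big),\qquad (n+1)(p-1)>d-1,\quad n>0 .$$

For large $C$ this is a supersolution, since $m(R)\ge cR^{p'}$. It dominates $u$ on the boundary, since $m(5R)\le5^{p'}m(R)$. Therefore

$$u(x)\le C\,m(R)\rho(x)/R\quad\text{in }\Omega\cap B(x_0,R). \tag{4.9}$$

The interior gradient estimate on $B(x,\rho(x)/2)$, with (4.9) for $R=2r$, gives $|\nabla u|\le Cm(r)/r$ in $\Omega\cap B(x_0,r)$.

By (4.9) there is also a fixed $K$ with $m(Kr)\ge2m(r)$. Let $x\in\Omega\cap B(x_0,r)$. Since $v$ lies below its tangent plane at $x$,

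$$|\nabla v(x)|\ge\frac{m(Kr)^{1/p'}-m(r)^{1/p'}}{2Kr}\ge c\,\frac{m(r)^{1/p'}}{r}.$$

Next take a point of $\overline\Omega\cap\overline{B}(x_0,r)$ where $u=m(r)$, and the ray from it through $x$ to $\partial\Omega$. Concavity on this ray gives $v(x)\ge m(r)^{1/p'}\rho(x)/(3r)$. With (4.8) and $s(r)=(m(r)/r)^{p-1}$, we conclude that

$$c\,s(r)\,\rho(x)/r\le\sigma(x)\le Cs(r)\quad\text{in }\Omega\cap B(x_0,r). \tag{4.10}$$

Finally, let $B=B(y,t)$ be a ball near $\partial\Omega$ which meets $\Omega$, and let $x_0$ be a boundary point nearest to $y$. If $\rho(y)\ge2t$, then (4.10) with $r=2\rho(y)$ shows that $\sigma\simeq s(r)$ on $B$. Otherwise use (4.10) with $r=3t$, together with $\int_{\Omega\cap B(x_0,r)}(\rho/r)^{-\gamma}\le Cr^d$. In both cases $P(B)\le C$. □

Remark. The restrictions on $p$ and $f$ reflect local obstructions to (A). The function $u=-|x_1|^{p'}/p'$ solves $-\Delta_pu=1$, and $|\nabla u|^{p-2}$ is not locally integrable if $p\le3/2$. For $p=4$, the function $u=x_1^3$ has the smooth load $-162x_1^5$, and $|\nabla u|^{2-p}$ is not locally integrable.

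Theorems 3.2, 3.3, 4.3 and 4.4 now give the main result.

**Theorem 4.5.** *Suppose that either*

- *$\Omega\subset\mathbf R^2$ is a bounded Lipschitz polygon, $p>2$, and $f$ is Lipschitz and positive on $\overline\Omega$; or*
- *$\Omega\subset\mathbf R^d$ is a bounded convex polyhedron, $p>3/2$, and $f$ is a positive constant.*

*Then there is $q<1$, depending only on $p$, $\Omega$, $f$ and the shape constants, such that the iterates of Section 3 satisfy*

$$E(v^k)\le\max\{q^kE(v^0),\,2E(u_h)\}$$

*for every space $V_h$ of Section 2 and every $v^0\in V_h$. If moreover $\min_{V_j}E=O(h_j^\beta)$ for some $\beta>0$, the nested iteration of Theorem 3.3 reaches the error $O(h_L^\beta)$ on $V_L$ with boundedly many steps per level and $O(N)$ operations in total.*

## Conclusions

Under condition (A), the degeneracy of the $p$-Laplacian does not prevent mesh independent convergence. The error decreases at a uniform linear rate from any initial vector until the discretization error is reached. For the two classes of data in Theorem 4.5 the condition always holds.

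We have not proved a rate below the discretization error, nor superlinear convergence. Loads which vanish somewhere are not covered by Theorem 4.5. For positive nonconstant loads in dimension $d\ge3$ and $p>2$, Lemma 4.2 reduces the interior part of (A) to the analogue of (R1).

*Acknowledgement.* The multilevel scaling goes back to Bramble, Pasciak and Xu [6], and the treatment of local refinement follows Dahmen and Kunoth [10]. Linear multilevel methods with $A_2$ coefficients were studied in [9]. The change of shift (2.4) is of the kind used in [15]. The truncation argument in Lemma 4.2 adapts that of Damascelli and Sciunzi [11].
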